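\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\fe}{\mathfrak e}
\newcommand{\pp}{\mathsf p}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{[\![#1]\!]}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}

\begin{document}

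\title[Complexity of the random deep splitting method]{The complexity of the random deep splitting method for high-dimensional nonlinear parabolic PDEs and PIDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how wide the networks in the random deep splitting method of Neufeld, Schmocker, and Wu have to be. Their error analysis gives no bound on this width. We use one fixed law for the hidden weights, and our data are only Lipschitz continuous. We prove that mean square error $\eps$ in dimension $d$ is attained at total cost $(2d/\eps)^{O(d)}$ for general coefficients. The cost drops to $(2d/\eps)^{O(1/\eps)}$, a polynomial in $d$, for independent nonlinear jump diffusions under a variance condition, for correlated Gaussian dynamics, and for basket data with common jumps. The jumps may have infinite activity. Both exponents are optimal up to a constant factor, even among fully trained deep networks. For interacting diffusions with strongly log-concave laws we obtain cost $(2d/\eps)^{O(1/\eps^2)}$, by proving a dimension-free Jackson inequality for such laws.
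\end{abstract}

\maketitle

\section{\textbf{Introduction}}

This paper gives a quantitative error analysis of the random deep splitting method of \cite{NSW} for semilinear parabolic partial differential equations (PDEs) and partial integro-differential equations (PIDEs). For several classes of equations with Lipschitz data, we show that the trained networks reach any fixed accuracy at a cost polynomial in the dimension.

Multilevel Picard methods evaluate the solution of such an equation at a given point, at a cost polynomial in the dimension $d$ and the inverse accuracy \cite{HJKNW,NW}. They also yield deep networks of polynomial size that approximate the solution, provided the data are themselves close to small networks; see, e.g., \cite{CHW}. These results do not concern networks fitted by regression.

The deep splitting method \cite{BBCJN} fits one network per time step. Its a priori bounds \cite{FK,GPW} assume that the population loss is minimized, as does the recent analysis of a related scheme in \cite{HJL}. For regression on a fixed basis there are complete error bounds \cite{GT,LGW}, but the local bases used there have size exponential in $d$.

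In a random neural network only the output layer is fitted, so training is a linear least squares problem. Gonon \cite{Gonon} showed that such networks learn \emph{linear} Black--Scholes type equations without the curse of dimensionality. For nonlinear equations, Mehmood and Gonon \cite{MG} obtain the approximation rate $1/2$ for solutions of Sobolev regularity above $(d+2)/2$, without analyzing training. Neufeld, Schmocker, and Wu \cite{NSW} combined random networks with deep splitting. Their main result, \cite[Theorem~3.12]{NSW}, bounds the error in terms of a width $K_\eps$ supplied by a universal approximation theorem. Nothing is said about the size of $K_\eps$, so no rate or cost follows.

We make the width explicit. The width, the number of paths, and the cost needed for mean square error $\eps$ are all at most $(2d/\eps)^{Cm}$, with $m$ as follows.
\begin{center}
\begin{tabular}{l|c|l}
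Setting & $m$ & Result\\ \hline
General Lipschitz coefficients & $d$ & Theorem~\ref{ThmMain}\\
Independent blocks, Gaussian dynamics, or baskets & $\min\{d,\lceil1/\eps\rceil\}$ & Theorem~\ref{ThmMain}\\
Strongly log-concave laws (with Euler substeps) & $\lceil1/\eps\rceil^2$ & Theorem~\ref{ThmLC}
\end{tabular}
\end{center}
The law of the hidden weights depends only on $d$. To our knowledge, these are the first cost bounds for this method, and the last two rows give the first bounds for it that are polynomial in $d$. Theorem~\ref{ThmLower} shows that the exponents in the first two rows have the right order. In particular, no fixed architecture of size polynomial in both $d$ and $1/\eps$ can handle all Lipschitz data.

The difficulty is that a Lipschitz nonlinearity destroys the Fourier regularity on which bounds for random networks usually rest. We use instead that the solution is close to a sum of functions of $O(m)$ coordinates. Such sums can be approximated with sparse random weights, a device also used in \cite{GGO,HSSTTW}. The number of time steps grows with $d$, so approximating each step separately would force $m$ to grow with $d$. We avoid this by comparing the algorithm with an exact solution of a nearby linear recursion.

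For a single Lipschitz function, bounds of the form $d^{\Theta(1/\eps)}$ are due to Hsu et al.\ \cite{HSSV} on the cube and to Bizeul and Klartag \cite{BK} in Gaussian space. Our lower bound for the heat equation follows the idea of \cite{BK}. For general log-concave laws, \cite{BK} takes the rate of polynomial approximation as a hypothesis. Proposition~\ref{PropJackson} proves the Gaussian rate for every strongly log-concave law. We do not know of an earlier proof.

\subsection{Outline}
Section~\ref{SecAlg} recalls the algorithm. Section~\ref{SecMain} contains the assumptions and results, Section~\ref{SecEx} contains examples, and Section~\ref{SecProof} contains the proofs.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{L^2}$ for the norm of $L^2(\bP)$, and $T_\vartheta(s):=\max\{-\vartheta,\min\{s,\vartheta\}\}$. For $S\subseteq\{1,\dots,d\}$, let $x_S:=(x_i)_{i\in S}$ and $\partial_S:=\prod_{i\in S}\partial_i$, and let $\R^S$ be the corresponding coordinate subspace. The polynomials of degree at most $m$ form the space $\mathcal P_m$. The letter $G$ denotes a standard Gaussian vector independent of everything else.

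A law is \emph{$\kappa$-strongly log-concave} if it is $e^{-\kappa\|x\|^2/2}$ times a log-concave measure, possibly carried by an affine subspace. Such a law is sub-Gaussian and satisfies the Poincar\'e inequality $\Var\varphi\le\kappa^{-1}\E\|\nabla\varphi\|^2$. The class is closed under convolution, where the numbers $\kappa^{-1}$ add \cite{BL}.

Universal constants are denoted by $c$. Constants $C$ depend only on the quantities $T,L,p,q,\beta,\rho,\Lambda$ introduced below, and never on $d$. Both may change from line to line.

\section{\textbf{Derivation of the algorithm}}\label{SecAlg}

Let $\nu$ be a L\'evy measure on $\R^d$. On $[0,T)\times\R^d$ we consider
\begin{equation}\label{PIDE}
\begin{aligned}
&\partial_tu+\langle\nabla u,\mu\rangle+\tfrac12\operatorname{Trace}(\sigma\sigma^\top\nabla^2u)+f(t,x,u)\\
&\quad+\int\big(u(t,x+\eta_t(x,z))-u(t,x)-\langle\nabla u(t,x),\eta_t(x,z)\rangle\big)\,\nu(dz)=0,\qquad u(T,\cdot)=g.
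\end{aligned}
\end{equation}

\subsection{Feynman--Kac representation}
Let $W$ be a Brownian motion, $\pi$ a Poisson random measure with intensity $\nu(dz)\,dt$, and $\xi$ an initial value, all independent. Write $\tilde\pi$ for the compensated measure, and let
\[
dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t+\int\eta_t(X_{t-},z)\,\tilde\pi(dz,dt),\qquad X_0=\xi.
\]
The solution started from $x$ at time $t$ is $X^{t,x}$. By the solution of \eqref{PIDE} we mean the unique function of linear growth with
\begin{equation}\label{FK}
u(t,x)=\E\Big[g(X_T^{t,x})+\int_t^Tf\big(s,X_s^{t,x},u(s,X_s^{t,x})\big)\,ds\Big].
\end{equation}
In the setting of \cite{NSW} this is the viscosity solution considered there. We put $Y_t:=u(t,X_t)$.

\subsection{Time discretization of SDEs with jumps}
We use the scheme of \cite{GS,NSW}. Fix $N,\ell,M\in\mathbb N$ and $\delta\in(0,1)$. Put $h:=T/N$, $t_n:=nh$, $\bar h:=h/\ell$, $s_k:=k\bar h$, and $\lambda_\delta:=\nu(\|z\|\ge\delta)$.

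Let $\hat\nu_k$ give mass $\lambda_\delta/M$ to each of $M_k$ independent samples from the normalized restriction of $\nu$ to $\{\|z\|\ge\delta\}$, with $\hat\nu_k:=0$ if $\lambda_\delta=0$. Here either $M_k=M$, or $M_k$ is Poisson distributed with mean $M$. The $\hat\nu_k$ are independent of each other and of $(\xi,W,\pi)$. Set $\bar\cX_0:=\xi$ and
\begin{equation}\label{Euler}
\begin{aligned}
\bar\cX_{k+1}:=\bar\cX_k&+\bar h\mu(s_k,\bar\cX_k)+\sigma(s_k,\bar\cX_k)(W_{s_{k+1}}-W_{s_k})\\
&+\int_{\|z\|\ge\delta}\eta_{s_k}(\bar\cX_k,z)\big[\pi(dz,(s_k,s_{k+1}])-\bar h\hat\nu_k(dz)\big].
\end{aligned}
\end{equation}
The regressions use the Markov chain $\cX_n:=\bar\cX_{n\ell}$. The choice in \cite{NSW} is $\ell=1$ and $M_k=M$.

\subsection{Deep splitting with random neural networks}
Let $(A_k,B_k)_{k\le K}$ be independent copies of a random vector $(A,B)\in\R^d\times\R$, and define
\[
\cR_K:=\operatorname{span}\{x\mapsto\rho(\langle A_k,x\rangle-B_k):k\le K\}.
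\]
Draw $J$ independent copies $\cX^1,\dots,\cX^J$ of $\cX$. The weights, these copies, and $(X,\cX)$ are independent. Put $\hat V_N:=g$ and, for $n=N-1,\dots,0$,
\begin{equation}\label{LS}
\hat V_n\in\operatorname*{arg\,min}_{\phi\in\cR_K}\sum_{j=1}^J\Big|\phi(\cX_n^j)-\hat V_{n+1}(\cX^j_{n+1})-hf\big(t_{n+1},\cX^j_{n+1},\hat V_{n+1}(\cX^j_{n+1})\big)\Big|^2.
\end{equation}
Among the minimizers we take the one whose coefficient vector has least norm. This is the recursion \cite[(2.14)]{NSW}. Its error is
\[
\Err:=\max_{0\le n<N}\E\big|u(t_n,X_{t_n})-T_\vartheta\hat V_n(\cX_n)\big|^2.
\]
We charge one unit for an arithmetic operation, a random draw, or an evaluation of a given function. The expected cost is then at most
\begin{equation}\label{cost}
CJ\big(N\ell d(d+M)+d\lambda_\delta+NK(K+d)\big).
\end{equation}

\section{\textbf{Setting and main results}}\label{SecMain}

\subsection{Assumptions and setting}
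Fix $L,p,\Lambda\ge1$, $q>2$, and $\beta>0$. Let $w(x):=(d^p+\|x\|^2)^{1/2}$.

\begin{assumption}[Lipschitz continuity and growth]\label{AssLip}
For all values of the arguments,
\begin{gather*}
|g(x)-g(y)|+|f(t,x,v)-f(s,y,v')|\le L(|t-s|^{1/2}+\|x-y\|+|v-v'|),\\
|g(x)|+|f(t,x,0)|\le Lw(x).
\end{gather*}
The map $\Sigma(t,x):=(\mu(t,x),\sigma(t,x),\eta_t(x,\cdot))\in\R^d\times\R^{d\times d}\times L^2(\nu;\R^d)$ satisfies
\[
\|\Sigma(t,x)-\Sigma(s,y)\|^2\le L(|t-s|+\|x-y\|^2),\qquad\|\Sigma(t,x)\|^2\le Lw(x)^2.
\]
\end{assumption}

\begin{assumption}[Small jumps and moments]\label{AssMom}
For all $t$, $x$, and $\delta\in(0,1)$,
\[
\int(1\wedge\|z\|^2)\,d\nu\le Ld^p,\quad\int_{\|z\|<\delta}\|\eta_t(x,z)\|^2\,d\nu\le Ld^p\delta^\beta w(x)^2,\quad\E\|X_t\|^q\le(Ld^p)^{q/2}.
\]
\end{assumption}

After enlarging $L$ and $p$, both follow from the hypotheses of \cite[Theorem~3.12]{NSW} if $\E\|\xi\|^q$ grows polynomially in $d$; see \cite[Corollary~5.3]{NSW} for the moment bound. We need neither the pointwise bounds on $\eta$ nor the Jacobian condition imposed there.

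\begin{assumption}[Random networks]\label{AssNet}
The activation $\rho$ is continuous and has at most linear growth. Some finite combination $\varrho=\sum_i\alpha_i\rho(\cdot-r_i)$ satisfies $|\varrho(s)|\le C(1+|s|)^{-2}$ and $\int\varrho(s)e^{-\mathbf is}\,ds\ne0$.

The entries of $(A,B)$ are independent, and $B$ is standard Cauchy. Each entry of $A$ is standard Cauchy with probability $1/(d+1)$ and zero otherwise.
\end{assumption}

For $\tanh$ one may take a first difference with step one, and for ReLU a second difference. The law of $(A,B)$ has full support, so it is admissible in \cite{NSW}.

\begin{assumption}[Structure]\label{AssStr}
One of the following holds.
\begin{enumerate}
\item[\upshape(I)] \emph{Independent blocks.} The coordinates are partitioned into blocks $I$ of size at most $\Lambda$, and the $\xi_I$ are independent. The matrix $\sigma$ is block diagonal, and $\mu_I,\sigma_{II}$ depend on $x$ only through $x_I$. The measure $\nu$ is carried by $\bigcup_I\R^I$. For $z\in\R^I$, the vector $\eta_t(x,z)$ lies in $\R^I$ and depends on $x$ only through $x_I$. The $M_k$ are Poisson distributed. In addition, at least one of the following holds:
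\begin{enumerate}
\item[\upshape(a)] for all $t$ and $I$, the law of $(X_t)_I$ has Poincar\'e constant at most $\Lambda$;
\item[\upshape(b)] $f$ does not depend on $x$, and $\sum_I\E|g(X_T)-g(X_T^{(I)})|^2\le\Lambda$, where $X_T^{(I)}$ is $X_T$ with block $I$ replaced by an independent copy.
\end{enumerate}
\item[\upshape(G)] \emph{Gaussian dynamics.} We have $\eta=0$, $\mu$ is affine in $x$, $\sigma$ does not depend on $x$, and $\xi$ is Gaussian or deterministic. Moreover, $\operatorname{Cov}(X_t)\preceq\Lambda\,\mathrm{Id}$ for all $t$.
\item[\upshape(B)] \emph{Basket data.} The $i$-th rows of $\mu,\sigma,\eta$ depend on $x$ only through $x_i$, and $\E|(X_t)_i|^2\le\Lambda$. There are vectors $b_i$ in a Euclidean space with $\sum_i\|b_i\|=1$ such that
\[
g(x)=g_0(\zeta(x)),\qquad f(t,x,v)=f_0(t,\zeta(x),v),\qquad\zeta(x):=\textstyle\sum_ix_ib_i,
\]
where $g_0$ and $f_0(t,\cdot,\cdot)$ are $\Lambda$-Lipschitz.
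\end{enumerate}
\end{assumption}

Cases (I)(a) and (G) place no further condition on $f$ and $g$. Case (B) allows any dependence between the noises of different coordinates.

\begin{assumption}[Log-concave laws]\label{AssLC}
The law of $X_t$ is $\Lambda^{-1}$-strongly log-concave for every $t$. The function $f$ does not depend on $x$, and $|f(t,0)|^2+\E|g(X_T)|^2\le\Lambda$.
\end{assumption}

\subsection{Main results}
We abbreviate
\[
\fe:=\frac1{N\ell}+d^p\delta^\beta+\frac{\lambda_\delta}{N\ell M},\qquad
\mathfrak s:=\frac{d^{pq/2}}{\vartheta^{q-2}}+\vartheta^2\,\frac KJ\ln\frac{eJ}K.
\]

\begin{theorem}\label{ThmMain}
Let Assumptions~\ref{AssLip}--\ref{AssNet} hold, and let $\eps\in(0,1)$, $\ell=1$, and $NM\ge\lambda_\delta$. Put $m:=d$. If Assumption~\ref{AssStr} holds, put $m:=\min\{d,\lceil1/\eps\rceil\}$ instead. There is a constant $C$ such that, for all $\vartheta>0$ and
\[
J\ge K\ge K_\eps:=\big\lceil(2dN/\eps)^{Cm}\big\rceil,
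\]
we have
\begin{equation}\label{main}
\Err\le C\big(d^p\fe+\mathfrak s+\eps\big).
\end{equation}
If $\xi=x$ is deterministic, the same bound holds for $\E|u(0,x)-\hat V_0(x)|^2$.
\end{theorem}

\begin{corollary}\label{CorCost}
Under the same assumptions, the parameters can be chosen so that $\Err\le\eps$ and the expected cost is at most $(2d/\eps)^{Cm}$.
\end{corollary}

For interacting coordinates we regress on a grid that is coarser than the simulation grid.

\begin{theorem}\label{ThmLC}
Let Assumptions~\ref{AssLip}--\ref{AssNet} and~\ref{AssLC} hold. Let $\eps\in(0,1)$, $N:=\lceil1/\eps\rceil$, and $m:=N^2$. There is a constant $C$ such that $\Err\le C(\mathfrak s+\eps)$ whenever
\[
\fe\le(2dN/\eps)^{-Cm}\qquad\text{and}\qquad J\ge K\ge(2dN/\eps)^{Cm}.
\]
In particular, error $\eps$ can be attained at expected cost $(2d/\eps)^{C/\eps^2}$.
\end{theorem}

The \emph{pseudo-dimension} of a class of functions is the VC dimension of its subgraphs. In the next theorem, infima and suprema over the class are assumed measurable.

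\begin{theorem}\label{ThmLower}
Let $T=1$, $f=0$, $\eps\le1/1152$, and $t\in[1-\eps,1]$. Let $\mathcal N$ be a possibly random class of functions of pseudo-dimension at most $P$, where $P\ge1$. Suppose that, for every $1$-Lipschitz $g$ with $|g|\le1$,
\[
\E\inf_{\phi\in\mathcal N}\|u(t,\cdot)-\phi\|^2_{L^2(\operatorname{law}X_t)}\le\eps.
\]
\begin{enumerate}
\item If $X=W$ and $d\ge\eps^{-2}$, then $P\ge c\,d^{c/\eps}$.
\item If $\mu,\sigma,\eta$ vanish and $\xi$ is uniform on $4\sqrt\eps\,\{1,\dots,\lceil d/\sqrt\eps\rceil\}^d$, then $P\ge c\,(d/\sqrt\eps)^d$.
\end{enumerate}
\end{theorem}

Example (i) satisfies (I)(a) and (G). Example (ii) satisfies Assumptions~\ref{AssLip} and~\ref{AssMom} with $p=3$. The class $T_\vartheta\cR_K$ has pseudo-dimension at most $K+1$. So the exponent $d$ has the right order in general, and the exponent $1/\eps$ has the right order under (I) and (G).

A ReLU or $\tanh$ architecture of any depth has pseudo-dimension polynomial in its number of parameters \cite[Chapters~8 and~14]{AB}. Training all layers can therefore improve these exponents only by a constant factor.

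\begin{remark}
We do not use \cite[Theorem~3.12]{NSW}. Its proof does not account for the error that the labels inherit from later time steps. Indeed, approximation within $\eps$ at each date does not imply \eqref{main}.

To see this, take $d=T=1$, $X=W$, $f=0$, and $g=1$, with the single neuron $\phi(x)=1+N^{-1/2}\cos(Ax-B)$. It approximates $u=1$ with squared error at most $1/N$. Fix $(A,B)$ and let $J\to\infty$. At date $n\ge1$ the regression multiplies the coefficient by
\[
\E[\phi(W_{t_n})\phi(W_{t_{n+1}})]\big/\E[\phi(W_{t_n})^2],
\]
where $\phi(W_{t_N})$ is read as $1$. As $|A|\to\infty$, this ratio tends to $(1+\frac1{2N})^{-1}$. Hence $\hat V_0(0)\to(1+\frac1{2N})^{1-N}$, which is close to $e^{-1/2}$ for large $N$. So the error stays away from zero for Gaussian weights of large variance.

We truncate the output in $\Err$, as is also done in the regression theorem invoked in \cite{NSW}.
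\end{remark}

\section{\textbf{Examples}}\label{SecEx}

\subsection{Pricing under default risk}
Let $d\ge2$, and let the coordinates be independent and nonnegative, with second moments at most $\Lambda/4$. Let $f=f(t,v)$ and $g(x)=\min_ix_i$. By symmetry, the sum in (I)(b) equals
\[
2\sum_i\E\big(g(X_T^{(i)})-g(X_T)\big)_+^2.
\]
Only the minimizing index contributes, and the increase is at most $\max\{(X_T)_1,(X_T)_2\}$. Thus (I)(b) holds. This covers the nonlinear Black--Scholes problem of \cite[Section~4.1]{NSW} and its versions with independent jumps.

\subsection{Infinite activity and general Lipschitz data}
Let $(X_t)_i=x_i+\sigma_0W_t^i+\Gamma_t^i-\tilde\Gamma_t^i$, with independent standard Gamma processes and $\sigma_0\ge0$. A Gamma law of shape at most one has hazard rate at least one. It is therefore a $1$-Lipschitz image of the exponential law, whose Poincar\'e constant is $4$. Poincar\'e constants are subadditive under convolution, so (I)(a) holds with $\Lambda=\sigma_0^2T+8\lceil T\rceil$.

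Condition (I)(a) also holds for independent scalar diffusions with Lipschitz coefficients, bounded volatility, and deterministic initial value. Indeed, conditioning and the Cauchy--Schwarz inequality show that the Poincar\'e constants of the Euler iterates satisfy $c_{k+1}\le(1+C\bar h)c_k+\bar h\sup\sigma^2$.

\subsection{Baskets with common jumps}
In the Merton, Vasi\v cek, and exponential Variance-Gamma models of \cite[Sections~4.2--4.4]{NSW}, all assets jump together. The coefficients act coordinatewise, and the law of one coordinate does not depend on $d$. So (B) holds for the nonlinearities used there and every Lipschitz function of a weighted average of the assets.

\subsection{Interacting diffusions}
Let $dX_t=-\nabla U(X_t)\,dt+dW_t$. If $U$ is uniformly convex and $\xi$ has density proportional to $e^{-2U}$, the laws of $X_t$ are strongly log-concave by stationarity.

Now let $\xi=x$ be deterministic, and put $\mathcal U:=\frac12(\|\nabla U\|^2-\Delta U)$. Suppose that $U$ and $\mathcal U$ are bounded, with Hessians at least $-a\,\mathrm{Id}$ and $-b\,\mathrm{Id}$, where $a,b\ge0$ and $aT+bT^2\le1/2$. By Girsanov's theorem, the path law has density proportional to $\exp(-U(\omega_t)-\int_0^t\mathcal U(\omega_s)\,ds)$ with respect to Wiener measure. For a path $\gamma$ starting at zero,
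\[
\int_0^t\|\dot\gamma_s\|^2ds-a\|\gamma_t\|^2-bT\sup_{s\le t}\|\gamma_s\|^2\ge\frac{\|\gamma_t\|^2}{2T}.
\]
Replace the time integral in the density by Riemann sums, apply Pr\'ekopa's theorem, and pass to the limit. This shows that $X_t$ is $(2T)^{-1}$-strongly log-concave. An example is the Kuramoto potential $U(x)=\sum_{i,j}a_{ij}\cos(x_i-x_j)$ on any graph, with $a_{ij}=a_{ji}$ and $\max_i\sum_j|a_{ij}|$ small in terms of $T$ alone.

\subsection{Conclusion}
The minimum payoff combined with common jumps is covered only by the bound with $m=d$. We do not know whether the exponent $\eps^{-2}$ in Theorem~\ref{ThmLC} can be lowered to $\eps^{-1}$. We have not optimized the constants in the exponents.

\section{\textbf{Proof of results}}\label{SecProof}

Until Section~\ref{SecLower}, Assumptions~\ref{AssLip}--\ref{AssNet} hold and $\lambda_\delta\le N\ell M$. We put $\|\varphi\|_n:=\|\varphi(\cX_n)\|_{L^2}$.

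\subsection{Auxiliary results and time discretization}
The It\^o isometry and Gr\"onwall's lemma give
\begin{gather*}
\E w(X_s^{t,x})^2\le Cw(x)^2,\qquad\E\|X_s^{t,x}-x\|^2\le C(s-t)w(x)^2,\\
\E\|X_s^{t,x}-X_s^{t,y}\|^2\le C\|x-y\|^2.
\end{gather*}
Picard iteration in \eqref{FK} then shows that $u$ exists, is unique, and satisfies $|u|\le Cw$ and $\Lip u(t,\cdot)\le C$. By the Markov property, \eqref{FK} remains true with $(T,g)$ replaced by $(s,u(s,\cdot))$. Hence $|u(t,x)-u(s,x)|\le C|t-s|^{1/2}w(x)$, and so
\begin{equation}\label{omega}
\omega_N:=\sum_{n<N}\int_{t_n}^{t_{n+1}}\E|f(s,X_s,Y_s)-f(t_{n+1},X_{t_{n+1}},Y_{t_{n+1}})|^2\,ds\le\frac{Cd^p}N.
\end{equation}

Write $\cX_{n+1}=\Theta_n(\cX_n)$ with independent random maps $\Theta_n$. Define
\[
V_N:=g,\qquad F_n:=f(t_n,\cdot,V_n),\qquad V_n(x):=\E\big[(V_{n+1}+hF_{n+1})(\Theta_n(x))\big].
\]

\begin{lemma}\label{LemDisc}
The following hold for all $n$, $x$, $y$, and $\vartheta>0$.
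\begin{enumerate}
\item $\E\|\Theta_n(x)-\Theta_n(y)\|^2\le e^{Ch}\|x-y\|^2$, $\E w(\Theta_n(x))^2\le e^{Ch}w(x)^2$, and $\E\|\Theta_n(x)-x\|^2\le Chw(x)^2$.
\item $\E\|X_{t_n}-\cX_n\|^2\le Cd^p\fe$.
\item If $|\varphi|\le Cw$, then $\|\varphi-T_\vartheta\varphi\|_n^2\le\E(\varphi(\cX_n)^2-\vartheta^2)_+\le C(d^{pq/2}\vartheta^{2-q}+d^p\fe)$.
\item $V_n$ and $F_n$ are $C$-Lipschitz and bounded by $Cw$, and $\E|Y_{t_n}-V_n(\cX_n)|^2\le C(d^p\fe+\omega_N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For both choices of $M_k$, the integral $\int\varphi\,d\hat\nu_k$ has mean $\int_{\|z\|\ge\delta}\varphi\,d\nu$ and variance at most $\lambda_\delta M^{-1}\int\|\varphi\|^2d\nu$. So the jump term of \eqref{Euler} with integrand $\varphi$ is centered, with second moment at most $(1+T)\bar h\int\|\varphi\|^2d\nu$. Expanding the square gives the first two bounds of (i) for one Euler step, with factor $1+C\bar h$. We then compose $\ell$ steps. The third bound follows from the orthogonality of martingale increments.

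For (ii), we split $X_{s_k}-\bar\cX_k$ into three parts. The integrals of the coefficient differences have second moment at most $Cd^p\bar h+C\bar h\sum_{j<k}\E\|X_{s_j}-\bar\cX_j\|^2$. The omitted small jumps contribute at most $Cd^{2p}\delta^\beta$. The remaining part is the martingale
\[
\bar h\sum_{j<k}\int_{\|z\|\ge\delta}\eta_{s_j}(\bar\cX_j,z)\,(\hat\nu_j-\nu)(dz),
\]
which contributes at most $Cd^p\bar h\lambda_\delta/M$. Gr\"onwall's lemma gives (ii).

Part (iii) follows from (ii), the $q$-th moment bound, and $w(\cX_n)^2\le2w(X_{t_n})^2+2\|X_{t_n}-\cX_n\|^2$.

The bounds on $V_n$ and $F_n$ follow from (i) by backward induction. Given the noise up to time $t_n$, the variables $Y_{t_n}$ and $V_n(\cX_n)$ are the conditional expectations of
\[
g(X_T)+\int_{t_n}^Tf(s,X_s,Y_s)\,ds\qquad\text{and}\qquad g(\cX_N)+h\sum_{k>n}F_k(\cX_k).
\]
Their $L^2$ distance $\Delta_n$ thus satisfies $\Delta_n\le C(d^p\fe+\omega_N)^{1/2}+Lh\sum_{k>n}\Delta_k$. Gr\"onwall's lemma completes the proof.
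\end{proof}

\subsection{Stability of the least squares recursion}
We use two facts from \cite[Theorems~9.4, 9.5, and~11.2]{GKKW}.
\begin{enumerate}
\item[(F1)] A class bounded by $\vartheta$, of pseudo-dimension at most $P$ with $P\ge1$, can be covered by $(c/s)^{cP}$ balls of radius $s\vartheta$, $0<s\le2$, in $L^2$ of any probability measure. Truncation does not increase the pseudo-dimension, and a $K$-dimensional linear space has pseudo-dimension at most $K+1$.
\item[(F2)] Let a class be bounded by $b$, and let $\|\cdot\|_{\rm emp}$ be the empirical $L^2$ norm of $J$ independent samples from $\lambda$. The probability that some member satisfies $\|\phi\|_{L^2(\lambda)}-2\|\phi\|_{\rm emp}>r$ is at most $3e^{-Jr^2/(288b^2)}$ times the largest empirical $L^2$ covering number at radius $\sqrt2r/24$.
\end{enumerate}

For a tuple $\psi=(\gamma,\psi_1,\dots,\psi_N)$ of functions, put $|\psi|:=\|\gamma\|_N+h\sum_k\|\psi_k\|_k$. If $|\psi|<\infty$, define
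\[
\Phi_N^\psi:=\gamma,\qquad\Phi_n^\psi(x):=\E\big[(\Phi^\psi_{n+1}+h\psi_{n+1})(\Theta_n(x))\big].
\]
For $\psi^*:=(g,F_1,\dots,F_N)$ we have $\Phi_n^{\psi^*}=V_n$. The next result allows us to replace $\psi^*$ by a simpler tuple without losing a factor of $N$. As in \cite{LGM}, we first work with projections on the sample itself.

\begin{proposition}\label{PropLS}
For $J\ge K$ and every $\psi$ with $|\psi|<\infty$,
\[
\Err\le C\Big(d^p\fe+\omega_N+\mathfrak s+|\psi-\psi^*|^2+\sum_{n<N}\E\inf_{\phi\in\cR_K}\|\Phi_n^\psi-\phi\|_n^2\Big).
\]
If $\xi=x$ is deterministic, the same bound holds for $\E|u(0,x)-\hat V_0(x)|^2$.
\end{proposition}

\begin{proof}
We identify a function at date $n$ with its vector of values at $\cX_n^1,\dots,\cX_n^J$. For a random vector $a\in\R^J$, put $\nn a^2:=\E\|a\|^2/J$. Let $H_n$ be the orthogonal projection onto the vectors arising from $\cR_K$ at date $n$. It is measurable for the $\sigma$-algebra $\mathcal G_n$ generated by the weights and the training paths up to date $n$. Then \eqref{LS} reads
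\[
\hat V_n=H_n\big(\hat V_{n+1}+hf(t_{n+1},\cdot,\hat V_{n+1})\big).
\]

\emph{Step 1.} Define $\mathbf s_N^\psi:=\gamma$ and $\mathbf s_n^\psi:=H_n(\mathbf s^\psi_{n+1}+h\psi_{n+1})$. The vectors $D_n^\psi:=\Phi^\psi_{n+1}+h\psi_{n+1}-\Phi_n^\psi$ are martingale differences for $(\mathcal G_n)$. By induction, $\mathbf s_n^\psi-\Phi_n^\psi=\mathbf m_n^\psi-\mathbf b_n^\psi$, where
\[
\mathbf m_n^\psi:=\sum_{k=n}^{N-1}H_n\cdots H_kD_k^\psi,\qquad\mathbf b_n^\psi:=H_n\mathbf b_{n+1}^\psi+(\mathrm{Id}-H_n)\Phi_n^\psi,\qquad\mathbf b_N^\psi:=0.
\]
Since $H_n\cdots H_k$ is $\mathcal G_k$-measurable, the terms of $\mathbf m_n^\psi$ are orthogonal. Hence
\begin{equation}\label{mart}
\nn{\mathbf m_n^\psi}^2\le\sum_{k\ge n}\nn{H_kD_k^\psi}^2\le\sum_{k\ge n}\nn{D_k^\psi}^2\le|\psi|^2.
\end{equation}
The last step holds because $\sum_{k\ge n}D_k^\psi$ equals $\gamma+h\sum_{k>n}\psi_k$ minus its conditional mean.

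Both $\nn{\mathbf s_n^\psi}$ and $\nn{\Phi_n^\psi}$ are at most $|\psi|$, so $\nn{\mathbf b_n^\psi}\le3|\psi|$. Pythagoras' theorem also gives $\|\mathbf b_n^\psi\|^2\le\sum_{k<N}\|(\mathrm{Id}-H_k)\Phi_k^\psi\|^2$. The map $\psi\mapsto\mathbf b_n^\psi$ is linear. We apply the first bound to $\psi^*-\psi$ and the second to $\psi$. Conditioning on the weights then gives
\begin{equation}\label{bias}
\nn{\mathbf b_n^{\psi^*}}\le3|\psi-\psi^*|+\Big(\sum_{k<N}\E\inf_{\phi\in\cR_K}\|\Phi_k^\psi-\phi\|_k^2\Big)^{1/2}.
\end{equation}

\emph{Step 2.} Given $\mathcal G_k$, the entries of $D_k^{\psi^*}$ are independent and centered. By Lemma~\ref{LemDisc}(i) and (iv), their variances are at most $Chw(\cX_k^j)^2$. The diagonal entries of $H_k$ lie in $[0,1]$ and sum to at most $K$. Using $w^2\le\vartheta^2+(w^2-\vartheta^2)_+$, \eqref{mart}, and Lemma~\ref{LemDisc}(iii), we obtain
\begin{equation}\label{var}
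\nn{\mathbf m_n^{\psi^*}}^2\le\frac{Ch}J\sum_{k<N}\E\sum_j(H_k)_{jj}\,w(\cX_k^j)^2\le C(\mathfrak s+d^p\fe).
\end{equation}
The $H_k$ are contractions, so $\nn{\hat V_n-\mathbf s_n^{\psi^*}}\le Lh\sum_{k>n}\nn{\hat V_k-V_k}$. Gr\"onwall's lemma, \eqref{bias}, and \eqref{var} now give the asserted bound for $\nn{\hat V_n-V_n}^2$. If $\xi=x$, then $\nn{\hat V_0-V_0}^2=\E|\hat V_0(x)-V_0(x)|^2$. With Lemma~\ref{LemDisc}(iv), this proves the last claim.

\emph{Step 3.} Condition on the weights and put
\[
Z:=\sup_{\phi\in\cR_K}\big(\|T_\vartheta\phi-T_\vartheta V_n\|_n-2\|T_\vartheta\phi-T_\vartheta V_n\|_{\rm emp}\big)_+\le2\vartheta.
\]
By (F1) and (F2), $\bP(Z>s\vartheta)\le3(c/s)^{cK}e^{-Js^2/1152}$. Integrating over $s^2\ge c(K/J)\ln(eJ/K)$ gives $\E Z^2\le c\,\mathfrak s$. Since $T_\vartheta$ is a contraction,
\[
\E\|V_n-T_\vartheta\hat V_n\|_n^2\le3\|V_n-T_\vartheta V_n\|_n^2+12\nn{\hat V_n-V_n}^2+3\E Z^2.
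\]
Lemma~\ref{LemDisc}(iii) and (iv) complete the proof.
\end{proof}

\subsection{Approximation by sparse random networks}
Let $\|\phi\|_*$ be the infimum of $\|\kappa(A)\|_{L^2}$ over all complex functions $\kappa$ such that
\[
\phi(x)=\operatorname{Re}\E\big[\kappa(A)e^{\mathbf i\langle A,x\rangle}\big]\qquad\text{for all }x.
\]
It satisfies the triangle inequality. We pass from exponentials to $\rho$ as in \cite{SX}.

\begin{lemma}\label{LemRF}
For every $n$, $\E\inf_{\phi'\in\cR_K}\|\phi-\phi'\|_n^2\le Cd^p\|\phi\|_*^2K^{-1/11}$.
\end{lemma}

\begin{proof}
Let $\kappa$ represent $\phi$, and put $\Gamma:=\|\kappa(A)\|_{L^2}$ and $c_0:=\int\varrho(s)e^{-\mathbf is}ds$. For $r\ge1$ define
\[
\mathcal E_r(s):=c_0^{-1}\int_{|b|\le r^2}\varrho(s-b)e^{\mathbf ib}\,db.
\]
The integral over all $b$ would give $e^{\mathbf is}$. Treating $|s|\le r^2/2$ and $|s|>r^2/2$ separately, we find $|\mathcal E_r(s)-e^{\mathbf is}|\le C(1+|s|)/r^2$. Expanding $\varrho$ gives $\mathcal E_r(s)=\int\rho(s-b)k_r(b)\,db$ with $|k_r(b)|\le C\mathbf 1_{|b|\le Cr^2}$.

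Let $\varpi$ be the standard Cauchy density, and put
\[
y(a,b):=\mathbf 1_{\|a\|\le r}\operatorname{Re}(\kappa(a)k_r(b))/\varpi(b),\qquad\phi_r(x):=\E[y(A,B)\rho(\langle A,x\rangle-B)].
\]
We have $\bP(\|A\|>r)\le\sum_i\E[1\wedge(A)_i^2/r^2]\le2/r$. The Cauchy--Schwarz inequality therefore gives
\[
|\phi(x)-\phi_r(x)|^2\le C\Gamma^2(1+\|x\|^2)/r.
\]
The network $K^{-1}\sum_ky(A_k,B_k)\rho(\langle A_k,x\rangle-B_k)$ has mean $\phi_r(x)$. Its variance is at most
\[
\frac{C\Gamma^2}K\int_{|b|\le Cr^2}(1+b^2)(1+r\|x\|+|b|)^2\,db\le\frac{C\Gamma^2r^{10}}K(1+\|x\|^2).
\]
Take $r=K^{1/11}$ and use $\E\|\cX_n\|^2\le Cd^p$.
\end{proof}

Fix a smooth function $\chi$ supported in $[-2,2]$, with $|\chi(s)|\le|s|$ everywhere and $\chi(s)=s$ on $[-1,1]$. For $R\ge1$, let $\chi_R(x):=(R\chi(x_i/R))_{i\le d}$.

\begin{lemma}\label{LemMix}
Let $\phi$ be smooth and depend only on $x_S$, where $|S|\le m$ and $m\ge1$. If $|\partial_U\phi|\le\Gamma$ on $[-2R,2R]^d$ for all $U\subseteq S$, then $\|\phi\circ\chi_R\|_*\le\Gamma(cdR)^{m/2}$.
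\end{lemma}

\begin{proof}
Write $\phi=\sum_{U\subseteq S}\phi_U$, where $\phi_U(x):=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\phi(x_{U'},0)$. The function $\phi_U$ vanishes if $x_i=0$ for some $i\in U$. Hence $\varphi_U:=\phi_U\circ\chi_R$, viewed as a function on $\R^U$, is smooth and supported in $[-2R,2R]^U$. Moreover, $|\partial_{U'}\varphi_U|\le c^m\Gamma$ for $U'\subseteq U$.

Let $w_U:=\bP(\operatorname{supp}A=U)\ge e^{-1}d^{-|U|}$. For $a$ with support $U\subseteq S$, put
\[
\kappa(a):=\frac{(2\pi)^{-|U|}\hat\varphi_U(a_U)}{w_U\prod_{i\in U}\varpi(a_i)},
\]
and put $\kappa(a):=0$ otherwise. By Fourier inversion, $\kappa$ represents $\phi\circ\chi_R$. By Plancherel's theorem,
\[
\E|\kappa(A)|^2=\sum_{U\subseteq S}\frac{2^{-|U|}}{w_U}\sum_{U'\subseteq U}\int_{\R^U}|\partial_{U'}\varphi_U|^2\le\Gamma^2(cdR)^m.\qedhere
\]
\end{proof}

\begin{lemma}\label{LemPoly}
Let $m\ge1$ and $Q\ge\max\{2,d,m\}$. Suppose that $|\varphi|\le Q^{C_1}$ and $\E\|Z\|^{4m}\le Q^{4mC_1}$. Let $\bar\pp\in\mathcal P_m$ minimize $\E|(\varphi-\bar\pp)(Z+G/Q)|^2$, and put $\pp(x):=\E\bar\pp(x+G/Q)$. Then there is a function $\phi$ with
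\[
\E|\pp(Z)-\phi(Z)|^2\le1/Q,\qquad\|\phi\|_*+\Lip\phi\le Q^{Cm},
\]
where $C$ depends only on $C_1$.
\end{lemma}

\begin{proof}
Put $v(x):=\E\bar\pp(x+G/Q)^2$. Gaussian integration by parts gives $|\partial^\alpha\pp(x)|^2\le\alpha!\,Q^{2|\alpha|}v(x)$. Since $\E v(Z)\le Q^{2C_1}$, Markov's inequality provides a point $x_0$ with $\|x_0\|\le2Q^{C_1}$ and $v(x_0)\le4Q^{2C_1}$. By Taylor expansion at $x_0$, the absolute values of the monomial coefficients of $\pp$ sum to at most $Q^{Cm}$.

For $\phi:=\pp\circ\chi_R$ it follows that
\[
\E|\pp(Z)-\phi(Z)|^2\le Q^{Cm}\E\big[\|Z\|^{2m}\mathbf 1_{\|Z\|>R}\big]\le Q^{Cm}R^{-2m}.
\]
This is at most $1/Q$ when $R$ is a large enough fixed power of $Q$. Each monomial involves at most $m$ coordinates, and its derivatives $\partial_U$ are at most $(2mR)^m$ on $[-2R,2R]^d$. This bounds $\Lip\phi$, and Lemma~\ref{LemMix} bounds $\|\phi\|_*$.
\end{proof}

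\subsection{Polynomial approximation under strongly log-concave laws}
The next proof applies the local-to-global recursion of Alev and Lau \cite{AL} to repeated Gaussian observations, a discrete form of Eldan's stochastic localization \cite{Eldan}. See \cite{KP} for a related monotonicity of spectra. We run the recursion on the orthogonal complements of the polynomials.

\begin{proposition}\label{PropJackson}
Let $Z$ be $\Lambda^{-1}$-strongly log-concave in $\R^d$, let $\varphi$ be $1$-Lipschitz, and let $m\ge1$. Then
\[
\inf_{\pp\in\mathcal P_m}\E|\varphi(Z)-\pp(Z)|^2\le c\Lambda/m.
\]
\end{proposition}

\begin{proof}
By scaling, we may assume $\Lambda=1$. For $\tau\in(0,1]$, let $O_l:=\sqrt\tau Z+G_l$ with independent standard Gaussian vectors $G_l$. Put $S_k:=O_1+\dots+O_k$ and $\E_k:=\E[\,\cdot\mid S_k]$. By Bayes' formula, the law of $Z$ given $O_1,\dots,O_k$ depends only on $S_k$ and is $(1+k\tau)$-strongly log-concave.

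For $k\ge1$, let $\cW_k$ be the orthogonal complement of $\{\pp(S_k):\pp\in\mathcal P_m\}$ in $L^2(\sigma(S_k))$. Given $S_{k+1}$, the vector $S_k$ is Gaussian with mean $\frac k{k+1}S_{k+1}$ and constant covariance. So $\E_{k+1}$ maps polynomials of degree at most $m$ in $S_k$ to such polynomials in $S_{k+1}$. Therefore $\E_k\cW_{k+1}\subseteq\cW_k$. Let $a_k$ be the squared norm of $\E_k$ on $\cW_{k+1}$.

\emph{Step 1: the sequence $(k+1)(1+k\tau)(1-a_k)$ is nondecreasing.}
Let $k\ge2$. Take $v=v(S_k)$ of norm one, and put $\bar v:=\E[v\mid S_{k-1},Z]$. By exchangeability,
\[
\E_{k+1}v=\E_{k+1}\Big[\frac1{k+1}\sum_{l=1}^{k+1}v(S_{k+1}-O_l)\Big].
\]
By conditional independence, two distinct terms of this sum have inner product $\E\bar v^2$. Jensen's inequality gives
\begin{equation}\label{up}
1-\E|\E_{k+1}v|^2\ge\frac k{k+1}(1-\E\bar v^2).
\end{equation}
For bounded $v$, Gaussian integration by parts and Bessel's inequality give $\|\nabla_z\bar v\|^2\le\tau\Var(v\mid S_{k-1},Z)$. The Poincar\'e inequality for the law of $Z$ given $S_{k-1}$ then yields
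\begin{equation}\label{down}
\E\bar v^2-\E|\E_{k-1}v|^2\le\frac\tau{1+(k-1)\tau}(1-\E\bar v^2).
\end{equation}
By density, this holds for all $v$ of norm one. For $v\in\cW_k$, \eqref{up} and \eqref{down} combine to
\[
1-\E|\E_{k+1}v|^2\ge\frac k{k+1}\cdot\frac{1+(k-1)\tau}{1+k\tau}\,(1-a_{k-1}).
\]
Since $\E_k\cW_{k+1}\subseteq\cW_k$, duality shows that $a_k$ is at most the supremum of $\E|\E_{k+1}v|^2$ over such $v$. This proves the claim.

\emph{Step 2: $a_m\le1/2$ for all small $\tau$.}
Here the threshold for $\tau$ may depend on $d$, $m$, and the law of $Z$. Relative to $\tau=0$, the density of $(O_1,\dots,O_k)$ is $L_k(S_k)$, where
\[
L_k(y):=\E\exp\big(\sqrt\tau\langle y,Z\rangle-k\tau\|Z\|^2/2\big).
\]
As $\tau\to0$, $L_k\to1$ pointwise. Jensen's inequality and sub-Gaussianity give
\[
e^{-c'(1+\|y\|)}\le L_k(y)\le e^{c'\|y\|+\tau\|y\|^2/2},\qquad k\le m+1,
\]
with $c'$ independent of $\tau$.

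Identify $L^2(\sigma(S_k))$ with $L^2(\R^d)$ by multiplying by the square root of the density of $S_k$. Then $\E_m$, acting on $L^2(\sigma(S_{m+1}))$, has kernel $k_0(x,y)(L_{m+1}(y)/L_m(x))^{1/2}$. Here $k_0$ is the symmetrized Mehler kernel, a constant times the exponential of a negative definite quadratic form. By dominated convergence, the operator converges in Hilbert--Schmidt norm as $\tau\to0$. The images of the monomials converge in $L^2(\R^d)$ for the same reason, so the projections onto $\cW_{m+1}$ converge in norm. Thus $a_m$ tends to its value at $\tau=0$. By the Hermite expansion, this value is $(m/(m+1))^{m+1}<1/e$.

\emph{Step 3.} Take $\tau=1/n_0$ with an integer $n_0\ge m$ so large that Step~2 applies, and put $n_j:=2^jn_0$. For $n_j\le k<n_{j+1}$, Steps~1 and~2 give
\[
1-a_k\ge\frac m{2(k+1)(1+k\tau)}\ge\frac m{12\cdot2^jn_j}.
\]
Let $r$ be the residual of the best approximation of $\varphi(Z)$ from $\mathcal P_m$. For $\pp\in\mathcal P_m$, $\E[\pp(S_k)\mid Z]$ is a polynomial of degree at most $m$ in $Z$. Hence $\E_kr\in\cW_k$. Also $\E_kr=\E[r\mid O_1,\dots,O_k]$, so $\E_kr=\E_k\E_{k+1}r$. Multiplying the $a_k$ over $n_j\le k<n_{j+1}$ gives
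\[
\|\E_{n_j}r\|_{L^2}\le e^{-m2^{-j}/24}\|r\|_{L^2}.
\]
The conditional Poincar\'e inequality gives $\E|\varphi(Z)-\E_{n_j}\varphi(Z)|^2\le2^{-j}$, and $\Var\varphi(Z)\le1$. So $\varphi(Z)-\E\varphi(Z)$ is a sum of martingale differences $\Delta_j$, $j\ge0$, where $\Delta_j$ is a function of $O_1,\dots,O_{n_j}$ and $\E\Delta_j^2\le2^{1-j}$. Therefore
\[
\E r^2=\sum_{j\ge0}\E[r\Delta_j]\le\|r\|_{L^2}\sum_{j\ge0}2^{(1-j)/2}e^{-m2^{-j}/24}\le\frac c{\sqrt m}\|r\|_{L^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{ThmMain}, Corollary~\ref{CorCost}, and Theorem~\ref{ThmLC}}
Put $Q:=2dN/\eps\ge2$. We shall construct a tuple $\psi$ and functions $\phi_n$, $n<N$, with
\begin{equation}\label{goal}
|\psi-\psi^*|^2\le C(\eps+d^p\fe),\qquad\|\Phi_n^\psi-\phi_n\|_n^2\le C\eps/N,\qquad\|\phi_n\|_*\le Q^{Cm}.
\end{equation}
By Lemma~\ref{LemRF}, the sum in Proposition~\ref{PropLS} is then at most $C\eps+Q^{Cm}K^{-1/11}$. After enlarging $C$, we obtain
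\begin{equation}\label{almost}
\Err\le C(d^p\fe+\omega_N+\mathfrak s+\eps)\qquad\text{for }J\ge K\ge Q^{Cm}.
\end{equation}
For deterministic $\xi=x$, the same bound holds for $\E|u(0,x)-\hat V_0(x)|^2$.

We start with a regularization. Let $\bar\psi$ be $\psi^*$ with each entry truncated at a large fixed power of $Q$. By Lemma~\ref{LemDisc}(iii), $\bar\psi$ satisfies the first bound in \eqref{goal}. By Lemma~\ref{LemDisc}(i), the functions $\bar\Phi_n:=\Phi_n^{\bar\psi}$ are $C$-Lipschitz and bounded by $Q^C$. Put $\tilde\Phi_n(x):=\E\bar\Phi_n(x+G/Q)$. Then
\begin{equation}\label{smooth}
|\tilde\Phi_n-\bar\Phi_n|^2\le Cd/Q^2\le C\eps/N,\qquad|\partial_U\tilde\Phi_n|\le Q^{C+|U|}.
\end{equation}
Since $\bP(\|\cX_n\|>R)\le Cd^p/R^2$, a large fixed power $R$ of $Q$ gives
\begin{equation}\label{local}
\|\bar\Phi_n-\tilde\Phi_n\circ\chi_R\|_n^2\le C\eps/N.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
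Since $\ell=1$, \eqref{omega} gives $\omega_N\le Cd^p\fe$. So it suffices to verify \eqref{goal}.

\emph{Step 1: the general case.} Take $\psi=\bar\psi$ and $\phi_n=\tilde\Phi_n\circ\chi_R$. Then \eqref{smooth}, \eqref{local}, and Lemma~\ref{LemMix} give \eqref{goal} with $m=d$. From now on we may assume $m=\lceil1/\eps\rceil<d$.

\emph{Step 2: a reduction for {\upshape(I)} and {\upshape(G)}.} Suppose that $\Pi$ is an orthogonal projection of random variables that commutes with each $\E[\,\cdot\mid\cX_n]$ and satisfies
\begin{equation}\label{tail}
\E|(\mathrm{Id}-\Pi)g(X_T)|^2+\sup_t\E|(\mathrm{Id}-\Pi)f(t,X_t,Y_t)|^2\le C/m.
\end{equation}
Then $\Pi$ maps functions of $\cX_n$ to functions of $\cX_n$. Let $\psi$ be obtained by applying $\Pi$ to each entry of $\bar\psi$. By Lemma~\ref{LemDisc}, the variables $g(\cX_N)$ and $F_k(\cX_k)$ are within squared distance $Cd^p\fe$ of $g(X_T)$ and $f(t_k,X_{t_k},Y_{t_k})$. So \eqref{tail} gives the first bound in \eqref{goal}. By commutation,
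\begin{equation}\label{comm}
\Phi_n^\psi(\cX_n)=\Pi\big[\bar\Phi_n(\cX_n)\big].
\end{equation}

\emph{Step 3: case {\upshape(I)}.} The restrictions of a Poisson random measure to disjoint sets are independent. This applies to $\pi$ and to the samples defining $\hat\nu_k$. So the block paths $(X_I,\cX_I)$ are independent, and $L^2(\sigma(X,\cX))$ is the tensor product of the block spaces.

For a set $\mathcal S$ of blocks, let $\E_{\mathcal S}$ be the conditional expectation given their paths. Let $\E_{-I}$ condition on all blocks except $I$. By the product structure, these operators commute with conditioning on $\cX_n$ or on $X_t$. Define
\[
\Pi:=\sum_{|\mathcal S|\le m}\ \sum_{\mathcal S'\subseteq\mathcal S}(-1)^{|\mathcal S\setminus\mathcal S'|}\E_{\mathcal S'},\qquad\cI(Z)^2:=\sum_I\E|Z-\E_{-I}Z|^2.
\]
The inner sum is the orthogonal projection onto the Hoeffding component $Z_{\mathcal S}$, and $\cI(Z)^2=\sum_{\mathcal S}|\mathcal S|\,\E Z_{\mathcal S}^2$; see \cite{ES}. Hence $\E|Z-\Pi Z|^2\le\cI(Z)^2/m$.

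Under (a), the Poincar\'e inequality in each block gives $\cI(\varphi(X_t))^2\le\Lambda(\Lip\varphi)^2$ for smooth $\varphi$. By uniform approximation this holds for all Lipschitz $\varphi$. Since $g$ and $f(t,\cdot,u(t,\cdot))$ are $C$-Lipschitz, \eqref{tail} follows.

Under (b), we use that $2\cI(Z)^2$ is the sum of the mean square changes of $Z$ when one block is resampled. Thus $\cI(g(X_T))^2\le\Lambda$ and $\cI(f(t,Y_t))\le L\,\cI(Y_t)$. Conditioning on $X_t$ commutes with each $\E_{-I}$, so it does not increase the seminorm $\cI$. By \eqref{FK},
\[
\cI(Y_t)\le\cI(g(X_T))+L\int_t^T\cI(Y_s)\,ds.
\]
The function $s\mapsto\cI(Y_s)\le\sqrt d\,\|Y_s\|_{L^2}$ is bounded. Gr\"onwall's lemma therefore gives $\cI(Y_t)\le C$, and \eqref{tail} follows again.

Define $\phi_n$ by $\phi_n(\cX_n)=\Pi[\tilde\Phi_n(\chi_R(\cX_n))]$. The second bound in \eqref{goal} follows from \eqref{local} and \eqref{comm}. We may take $\phi_n$ to be a signed sum of at most $(2d+1)^m$ functions $\varphi\circ\chi_R$, where
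\[
\varphi(x)=\E\,\tilde\Phi_n\big(x_S,\chi_R(\cX_n)_{S^c}\big),\qquad|S|\le\Lambda m.
\]
Each $\varphi$ inherits the derivative bounds in \eqref{smooth}. Lemma~\ref{LemMix} gives $\|\phi_n\|_*\le Q^{Cm}$.

\emph{Step 4: case {\upshape(G)}.} Now $X$, $\cX$, and $G$ are jointly Gaussian. Let $\Pi$ project onto their Wiener chaoses of order at most $m$. It commutes with conditioning on any Gaussian vector $Z$ in their affine span, and it maps $\varphi(Z)$ to its best approximation from $\mathcal P_m$ \cite[Chapter~4]{Janson}. The Hermite expansion gives
\[
\E|(\mathrm{Id}-\Pi)\varphi(X_t)|^2\le\Lambda(\Lip\varphi)^2/m,
\]
which implies \eqref{tail}.

Apply Lemma~\ref{LemPoly} with $Z=\cX_n$ and $\varphi=\bar\Phi_n$. Its moment condition holds because $\cX_n$ is Gaussian and $m\le Q$. The polynomial in that lemma satisfies
\[
\pp(\cX_n)=\E\big[\Pi[\bar\Phi_n(\cX_n+G/Q)]\bigm|\cX_n\big]=\Pi[\tilde\Phi_n(\cX_n)].
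\]
By \eqref{smooth}, \eqref{comm}, and $1/Q\le\eps/N$, the resulting function $\phi_n$ satisfies \eqref{goal}.

\emph{Step 5: case {\upshape(B)}.} We use Maurey's sampling argument \cite{Pisier}. Draw $i_1,\dots,i_m$ independently with probabilities $\|b_i\|$, and put
\[
\zeta'(x):=\frac1m\sum_{l=1}^mx_{i_l}\frac{b_{i_l}}{\|b_{i_l}\|}.
\]
Averaged over the indices, $\E\|(\zeta-\zeta')(X_t)\|^2\le\Lambda/m$. So we can fix indices for which
\[
\E\|(\zeta-\zeta')(X_T)\|^2+h\sum_{k=1}^N\E\|(\zeta-\zeta')(X_{t_k})\|^2\le(1+T)\Lambda/m.
\]
Both maps are $1$-Lipschitz. By Lemma~\ref{LemDisc}(ii), the corresponding sum along $\cX$ is at most $C(\eps+d^p\fe)$.

Define $V_n'$, $F_n'$, and $\psi'$ like $V_n$, $F_n$, and $\psi^*$, with $\zeta'$ in place of $\zeta$. These functions are $C$-Lipschitz and bounded by $Cw$. We have
\[
\|V_n-V_n'\|_n\le\Lambda\|\zeta-\zeta'\|_N+\Lambda h\sum_{k>n}\big(\|\zeta-\zeta'\|_k+\|V_k-V_k'\|_k\big).
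\]
Gr\"onwall's lemma gives $|\psi'-\psi^*|^2\le C(\eps+d^p\fe)$.

Now apply the regularization above to $\psi'$ instead of $\psi^*$. Since $\Theta_n(x)_i$ depends only on $x_i$, all resulting functions depend only on $x_{i_1},\dots,x_{i_m}$. Lemma~\ref{LemMix} gives \eqref{goal} as in Step~1.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorCost}]
Let $C\ge1$ be the constant in \eqref{main}, and put $\eps':=\eps/(6C)$. Choose $M=1$ and
\begin{gather*}
\delta^\beta=\eps'd^{-2p},\qquad N=\lceil d^p(1+\lambda_\delta)/\eps'\rceil,\qquad\vartheta^{q-2}=d^{pq/2}/\eps',\\
K=K_{\eps'},\qquad J=\lceil\vartheta^4/\eps'^2\rceil K.
\end{gather*}
Then $d^p\fe\le2\eps'$. Since $\ln(ex)\le2\sqrt x$, we also have $\mathfrak s\le3\eps'$. So $\Err\le\eps$. Because $\lambda_\delta\le Ld^p\delta^{-2}$, the cost \eqref{cost} is at most $(2d/\eps)^{Cm}$ with a new constant $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLC}]
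Assumption~\ref{AssLC} and Gr\"onwall's lemma give $\E Y_t^2\le C$. So the martingale $\mathcal M_t:=Y_t+\int_0^tf(s,Y_s)\,ds$ satisfies $\E\mathcal M_T^2\le C$. For $s\in[t_n,t_{n+1}]$,
\[
\E|Y_s-Y_{t_{n+1}}|^2\le2\E|\mathcal M_{t_{n+1}}-\mathcal M_{t_n}|^2+Ch^2.
\]
Summing over $n$ gives $\omega_N\le C/N\le C\eps$.

Take $\psi=\bar\psi$, and apply Lemma~\ref{LemPoly} with $Z=X_{t_n}$ and $\varphi=\bar\Phi_n$. This is allowed because $m=N^2\le Q$ and $Z$ is sub-Gaussian. The vector $Z+G/Q$ is $(\Lambda+1)^{-1}$-strongly log-concave. Proposition~\ref{PropJackson} and Jensen's inequality give
\[
\E|\tilde\Phi_n(Z)-\pp(Z)|^2\le C/m\le C\eps/N.
\]
With \eqref{smooth}, the function $\phi_n$ from Lemma~\ref{LemPoly} satisfies $\E|(\bar\Phi_n-\phi_n)(X_{t_n})|^2\le C\eps/N$. The difference $\bar\Phi_n-\phi_n$ is $Q^{Cm}$-Lipschitz. Lemma~\ref{LemDisc}(ii) therefore gives
\[
\|\bar\Phi_n-\phi_n\|_n^2\le C\eps/N+Q^{Cm}\fe.
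\]
The hypothesis on $\fe$, with a large enough constant, yields \eqref{goal} and $d^p\fe\le\eps$. The error bound now follows from \eqref{almost}.

That hypothesis can be met with $M=1$ and $\ell,\delta^{-1}\le Q^{Cm}$. The cost bound follows on rescaling $\eps$ and choosing $\vartheta$ and $J$ as in the previous proof.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmLower}}\label{SecLower}
Let $e_1,\dots,e_D$ be orthonormal in $L^2(\operatorname{law}X_t)$. For a uniformly random $a\in\{\pm1\}^D$, put $v_a:=D^{-1/2}\sum_ia_ie_i$. Suppose that each $u_a$ is the solution at time $t$ for an admissible $g$, and that $|u_a|\le\vartheta$. Since $v_a$ has norm one,
\[
\langle u_a,v_a\rangle\le\inf_{\phi\in\mathcal N}\|u_a-\phi\|_{L^2(\operatorname{law}X_t)}+\sup_{\phi\in T_\vartheta\mathcal N}\langle\phi,v_a\rangle.
\]
By Bessel's inequality, the process $\phi\mapsto\langle\phi,v_a\rangle$ is sub-Gaussian for $D^{-1/2}$ times the $L^2$ metric. Dudley's entropy bound and (F1) give
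\begin{equation}\label{dudley}
\E_a\langle u_a,v_a\rangle\le\sqrt\eps+c\vartheta\sqrt{P/D}.
\end{equation}

For (i), let $m:=\lfloor1/(576\eps)\rfloor$, so that $2\le m\le\sqrt d$. Put $D:=\binom dm$ and
\[
\pp_a(x):=D^{-1/2}\sum_{|S|=m}a_S\prod_{i\in S}x_i,\qquad v_a:=t^{-m/2}\pp_a,\qquad g_a(x):=\frac1{\sqrt m}\,\E\operatorname{sign}\pp_a\Big(x+\frac G{\sqrt m}\Big).
\]
Then $|g_a|\le1$, and $g_a$ is $1$-Lipschitz by Gaussian integration by parts. Let $t':=1+1/m$. Multilinearity gives $\E[\pp_a(W_t)\mid W_{t'}]=(t/t')^m\pp_a(W_{t'})$. Since $t\ge1-1/m$,
\[
\langle u_a,v_a\rangle=\frac{(t/t')^{m/2}}{\sqrt m}\,\E|\pp_a(G)|\ge\frac{\E|\pp_a(G)|}{3\sqrt m}.
\]
Put $\Xi:=D^{-1}\sum_{|S|=m}\prod_{i\in S}G_i^2$, so that $\E\Xi=1$. For independent uniform $m$-sets $S$ and $S'$,
\[
\E\Xi^2=\E\,3^{|S\cap S'|}\le\sum_k\binom mk2^k(m/d)^k\le e^{2m^2/d}\le e^2.
\]
H\"older's inequality gives $\E\sqrt\Xi\ge1/e$. Khintchine's inequality then gives $\E_a\E|\pp_a(G)|\ge1/(\sqrt2e)$. So the left side of \eqref{dudley} is at least $1/(12\sqrt m)$, whereas $\sqrt\eps\le1/(24\sqrt m)$. With $\vartheta=1$ we obtain
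\[
P\ge cD/m\ge c\,d^{(m-1)/2}\ge c\,d^{c/\eps}.
\]

For (ii), let $D$ be the number of grid points, and let the $e_i$ be their normalized indicators. Then $v_a$ takes the values $\pm1$. The function $2\sqrt\eps\,v_a$ is $1$-Lipschitz on the grid. It extends to a $1$-Lipschitz function $g_a=u_a$ bounded by $\vartheta:=2\sqrt\eps$. Now \eqref{dudley} reads $2\le1+2c\sqrt{P/D}$. Hence $P\ge cD\ge c(d/\sqrt\eps)^d$. \qed

\appendix
\section{Notation}
\begin{center}
\begin{tabular}{|l|l|}\hline
$X$, $\cX$ & Jump diffusion; Euler chain at the regression dates\\
$u$, $V_n$, $\hat V_n$ & Solution; time-discrete solution; trained network\\
$N$, $\ell$ & Number of regression dates; Euler steps per date\\
$\delta$, $M$ & Jump cutoff; (mean) number of compensator samples\\
$K$, $J$, $\vartheta$ & Width; number of paths; output truncation level\\ \hline
\end{tabular}
\end{center}

\end{document}
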